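# A short proof of Ishikawa's theorem on Markov random fields with convex priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Ishikawa's theorem that a first order Markov random field can be solved exactly by a minimum cut. The hypotheses are the original ones: finitely many linearly ordered labels, symmetric nonnegative weights, and a prior that is a convex function of the label difference. The proof applies to Ishikawa's own graph and never evaluates the cost of a cut. It uses one telescoping sum to show that raising a label by one changes the cost and the energy equally. If some weight is positive, convexity is also necessary for the capacities of the graph to be nonnegative.

## 1 Introduction

Minimum cuts solve only special Markov random field (MRF) problems, but they solve them exactly. Greig, Porteous, and Seheult [5] used them for two labels. Ishikawa [7] treated any finite, linearly ordered label set, with symmetric nonnegative weights and a convex prior on label differences. Related reductions are due to Hochbaum [6] and to Ahuja, Hochbaum, and Orlin [1]. This paper gives a simpler proof of Ishikawa's theorem.

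The graph has a column of vertices over each site, and the main task is to account for the edges cut between two columns. Their cost is a double sum, which has been handled in several ways.

- Ishikawa symmetrizes the prior and uses translation invariance to make the sum a function of the label difference. He then computes its second difference and cancels a possible linear discrepancy.
- Schlesinger and Flach [11] and Darbon [3] cover the larger class of submodular priors. They expand the prior in binary level variables, obtaining a double sum and one-variable remainders, and convert the binary problem into a cut problem. The textbook version of Prince [10] telescopes the double sum and then reparametrizes to remove negative capacities.
- Zach and Häne [12] write a convex prior as an affine function plus a sum of hinge functions. They realize each hinge by a family of diagonal edges and move the linear term into the data term.
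- Ajanthan, Hartley, Salzmann, and Li [2] use, for symmetric priors, a one-sided variant of the graph with half weight on its horizontal edges. There the double sum telescopes without remainder. This is the shortest earlier route we know, though it verifies a modified graph.

We avoid the double sum altogether. Raising one label by one moves a single vertex across the cut, so only the edges at that vertex matter. Those joining it to a neighboring column add up to a difference of two slopes of the prior, which is also the change in the prior term. We need no symmetrization or decomposition of the prior, and no remainder has to be absorbed.

The theorem and the graph, including its treatment of the ends of the columns, are Ishikawa's. Computing the effect of moving one vertex is a standard device in graph partitioning (Kernighan and Lin [8]). Our contribution is its use to verify this construction, which we have not found in the literature.

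Section 2 states the problem. Section 3 describes the graph and proves the theorem; the main argument is Section 3.5.

## 2 Markov Random Fields

Let $V$ be a finite set of sites. Let $N\subset V\times V$ be a symmetric set of ordered pairs of distinct sites, called neighbors. We identify each label with its position in the linear order, so that the label set is $L=\{1,\dots,k\}$, and we exclude the trivial case $k=1$. The energy of a configuration $X\in L^V$ is

$$
E(X)=\sum_{(v,w)\in N}\alpha_{vw}\,g(X_v-X_w)+\sum_{v\in V}h(v,X_v). \tag{1}
$$

The weights satisfy $\alpha_{vw}=\alpha_{wv}\ge 0$. The prior $g$ is a real function on the set $D=\{1-k,\dots,k-1\}$ of label differences. The data term $h$ is an arbitrary real function. Adding a constant to $h$ only shifts $E$, so we take $h\ge0$.

Write $g''(x)=g(x+1)-2g(x)+g(x-1)$.

**Definition.** *The prior is convex if $g''(x)\ge0$ for all integers $x$ with $|x|\le k-2$.*

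This is the usual convexity of a function on the consecutive integers $D$. We do not assume it until Section 3.6.

Extend $g$ to all integers by continuing its first and last segments as straight lines, so that $g''(x)=0$ for $|x|\ge k-1$. Let $m$ be the slope of the first segment. Since $g''(y)$ is the difference of two consecutive slopes, for every integer $x$ we have

$$
\sum_{y\le x}g''(y)=g(x+1)-g(x)-m. \tag{2}
$$

This is the only sum we shall evaluate.

## 3 Solving the MRF by a Minimum Cut

### 3.1 Minimum Cuts

Consider a directed graph with source $s$, sink $t$, and capacities in $\mathbf R\cup\{+\infty\}$. A cut is a partition $(S,T)$ of its vertices with $s\in S$ and $t\in T$. The edges from $S$ to $T$ are in the cut, and its cost is the sum of their capacities. Parallel edges can be merged by adding their capacities, without changing any cost.

We use one outside result. In a graph with $n$ vertices, $e$ edges, and finite nonnegative capacities, a minimum cut can be found in a number of arithmetic operations and comparisons polynomial in $n$ and $e$ (Edmonds and Karp [4]). Infinite capacities are also allowed if some cut has finite cost: replace them by a number larger than the sum of the finite ones.

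### 3.2 The Graph

The graph $\mathcal G$ has the vertices $s$, $t$, and $u_{v,i}$ for $v\in V$ and $i\in L$. The vertices $u_{v,1},\dots,u_{v,k}$ form the column over $v$. Levels outside $L$ are read as other names for existing vertices:

$$
u_{v,a}=u_{v,1}\quad(a<1),\qquad u_{v,a}=t\quad(a>k).
$$

There are three kinds of edges.

- **Data edges.** For each $v$, there is an edge $s\to u_{v,1}$ of infinite capacity. For $1\le i\le k$, there is an edge $u_{v,i}\to u_{v,i+1}$ of capacity $h(v,i)$.
- **Constraint edges.** For each $v$ and $1\le i<k$, there is an edge $u_{v,i+1}\to u_{v,i}$ of infinite capacity.
- **Penalty edges.** For each $(v,w)\in N$ and all integers $a\le k$ and $b\ge2$, there is an edge $u_{v,a}\to u_{w,b}$ of capacity $\alpha_{vw}\,g''(a-b)$.

Edges of capacity zero can be discarded, which leaves $O(k^2)$ penalty edges for each pair of neighbors.

### 3.3 Relation to the Original Graph

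This is the graph of [7]; merging parallel edges gives the consolidated boundary edges described there. We note three conventions, none of which is a step in the proof.

First, Ishikawa replaces $g$ by its even part, which leaves (1) unchanged. Our argument applies whether or not this is done.

Second, his equation (10) has $g''/2$ in place of $g''$. That normalization counts each unordered pair of neighbors once, whereas (1) counts it twice. For even $g$, halving the weights passes from our convention to his.

Third, we omit penalty edges with $a>k$ or $b<2$. They leave $t$ or enter some $u_{w,1}$, so they are never in a cut of finite cost.

### 3.4 Cuts as Configurations

A cut has finite cost exactly when it contains no infinite edge. This means that $u_{v,1}\in S$ for every $v$, and that $u_{v,i+1}\in S$ implies $u_{v,i}\in S$ for $1\le i<k$. Equivalently, $S$ meets each column in a nonempty initial segment. Calling the length of that segment $X_v$ gives a bijection between cuts of finite cost and configurations.

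> **Convention.** The cut of a configuration $X$ is defined by
> $$u_{v,a}\in S\iff a\le X_v .$$
> This holds for every integer $a$. We write $C(X)$ for the cost of this cut.

### 3.5 Raising One Label

We show that $C-E$ is constant. Every configuration can be reached from the one with all labels equal to $1$ by raising one label by one at a time. It therefore suffices to show that such a step changes $C$ and $E$ equally.

Raise $X_v$ from $i$ to $i+1$, where $1\le i<k$. The single vertex $p=u_{v,i+1}$ moves from $T$ to $S$. The edges from $p$ to $T$ join the cut, the edges from $S$ to $p$ leave it, and nothing else changes.

The data edges at $p$ change the cost by $h(v,i+1)-h(v,i)$, which is the change in the data term. No constraint edge is in either cut.

Now let $w$ be a neighbor of $v$, and put $x=i-X_w$.

- The penalty edges that join the cut are $p\to u_{w,b}$ with $b>X_w$. Their level differences $(i+1)-b$ run through the integers $y\le x$.
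- The penalty edges that leave the cut are $u_{w,a}\to p$ with $a\le X_w$. Their level differences $a-(i+1)$ run through the integers $y\le -x-1$.

By (2), these edges change the cost by $\alpha_{vw}$ times

$$
\sum_{y\le x}g''(y)-\sum_{y\le -x-1}g''(y)
=\bigl[g(x+1)-g(x)\bigr]+\bigl[g(-x-1)-g(-x)\bigr]. \tag{3}
$$

The two brackets are the changes in $g(X_v-X_w)$ and $g(X_w-X_v)$. Summing over the neighbors of $v$, we see that $C$ and $E$ change equally. Hence $C-E$ is constant. □

### 3.6 Convexity

If $g$ is convex, then $g''\ge0$ everywhere, so all capacities are nonnegative.

Conversely, suppose that all capacities are nonnegative and that some $\alpha_{vw}$ is positive. For $2\le a,b\le k$, the edge $u_{v,a}\to u_{w,b}$ has no parallel edge, so its capacity is $\alpha_{vw}g''(a-b)$ even after merging. The difference $a-b$ takes every integer value with $|a-b|\le k-2$. Thus $g$ is convex. A positive weight is needed here, since otherwise $g$ affects neither the energy nor the graph.

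Ishikawa also observes that no other choice of capacities can avoid convexity. The theorem below does not depend on this, but it follows from the same one-vertex move. The argument is the familiar submodularity obstruction (see also Kolmogorov and Zabih [9]).

**Proposition.** *Assign any nonnegative capacities $c$ to the ordered pairs of vertices of $\mathcal G$, such that the cut of each configuration $X$ costs $E(X)$ plus a fixed constant. If some $\alpha_{vw}$ is positive, then $\hat g(x)=g(x)+g(-x)$ is convex on $D$. In particular, if $g$ is even, then $g$ is convex.*

*Proof.* Take $1\le i,j<k$, and put $p=u_{v,i+1}$ and $q=u_{w,j+1}$. Fix the labels at all sites other than $v$ and $w$. Let $\Delta_j$ be the change in cost when $X_v$ is raised from $i$ to $i+1$ while $X_w=j$. Replacing $j$ by $j+1$ moves $q$ into $S$. The edge $p\to q$ then no longer joins the cut, while the edge $q\to p$ now leaves it. Hence

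$$
\Delta_j-\Delta_{j+1}=c(p,q)+c(q,p)\ge0 .
$$

Computed from (1), the left side is $\alpha_{vw}\,\hat g''(i-j)$, and $i-j$ takes every integer value with $|i-j|\le k-2$. □

Finally, $\mathcal G$ has $k|V|+2$ vertices and $O(k|V|+k^2|N|)$ edges, and it has a cut of finite cost. The algorithm of Section 3.1 therefore applies when the capacities are nonnegative. Together with Sections 3.4 and 3.5 and the first two paragraphs of this section, this establishes the result.

**Theorem** (Ishikawa [7])**.** *Let $E$ be the energy (1) on $k\ge2$ linearly ordered labels, with symmetric nonnegative weights and an arbitrary data term. Let $\mathcal G$ be the graph of Section 3.2.*

1. *The cuts of $\mathcal G$ with finite cost correspond bijectively to the configurations, and the cost equals the energy up to an additive constant. The correspondence therefore preserves order, and minimum cuts correspond exactly to global minimizers of $E$.*
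2. *If $g$ is convex, all capacities of $\mathcal G$ are nonnegative, and a global minimizer can be found in time polynomial in $|V|$ and $k$.*
3. *If all capacities of $\mathcal G$ are nonnegative and at least one weight is positive, then $g$ is convex.*

## 4 Conclusion

We have verified Ishikawa's graph by comparing increments of the cut cost and the energy instead of their values. The whole calculation is equation (3), which applies the telescoping sum (2) twice. It holds for any prior, and convexity enters only through the signs of the capacities.

The class of problems solved is unchanged: the labels must be linearly ordered, and the prior must be a convex function of their difference. For general submodular priors, see [3, 11].
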